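# What Finitely Many Lags Reveal About the Conditional Independence Graph of a Gaussian Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what can be inferred about the conditional independence graph (CIG) of a stationary Gaussian time series, by time-delay embedding or by any other method, when no decay rate for the autocovariances is known. The series may have short or long memory. Suppose that all coherences between complementary groups of components are below $r\le1$. A candidate graph can be ruled out with controlled error if and only if the spectral density leaves the closed convex hull of that graph's covariance model on a set of frequencies of positive measure. Otherwise, finite-order autoregressions having exactly the candidate graph imitate the data at every sample size. The largest spurious partial correlation between nodes at graph distance $\ell$ is $1/T_\ell(1/r)$, where $T_\ell$ is the Chebyshev polynomial, whatever the embedding depth. We also characterize the graph properties that can be estimated consistently. With no prior restriction on the graph, they are exactly the functions of its connected components, even for summable autocovariances arbitrarily close to white noise. Finally, if the moving-average coefficients decay as $k^{-\gamma}$ with $\frac12<\gamma<1$, a depth of order $\nu^{-1/(2\gamma-1)}$ is necessary and sufficient to identify graphs with edge strengths at least $\nu$.

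## I. Introduction

The conditional independence graph (CIG) of a stationary Gaussian time series has one node for each component. Two nodes are joined unless their series are independent given the entire past and future of the other components. The missing edges are the entries of the inverse power spectral density (PSD) that vanish at all frequencies [2], [3].

Tugnait [1] proposed estimating this graph in the time domain, in order to cover long-range dependent (LRD) as well as short-range dependent (SRD) series. Each component is stacked with $d$ delayed copies, and edges are read from the nonzero blocks of the precision matrix of the stacked vector. How large $d$ must be is left open in [1, Remark 2], which suggests increasing $d$ until the estimate stops changing.

Every method sees only finitely many lags, so there is a more basic question: what do finitely many lags determine about the CIG? Clearly an edge can be missed if it acts only at a remote lag. But remote lags can also explain away an edge that is plainly visible at short lags. We determine exactly when this can happen.

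### A. Related Work

Frequency-domain guarantees such as [4], [5] rely on quantitative smoothness or summability conditions. Sample-size lower bounds are given in [6]. Under long memory, [7] tests the graph of the ordinary precision matrix, and [8] approximates inverse block Toeplitz matrices for fractionally integrated (ARFIMA) models with a common memory parameter. The theorems of [1] concern the embedded precision matrix. They do not establish that its graph is the CIG.

Shah and Peters [9] proved that no valid test of conditional independence has power over general continuous distributions. Their idea of hiding information in the conditioning variable also underlies our examples. A version for Gaussian data with an infinite-dimensional conditioning variable is in [10], and tests for time series under further assumptions are studied in [11]. Yao [12] showed that unconditional independence cannot be tested consistently over all stationary ergodic processes; see also [13]. Inference on a PSD at a single frequency is known to be ill-posed [14].

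Our negative results hold for three Gaussian series close to white noise, where unconditional independence *can* be tested consistently. They also come with matching positive results. To our knowledge these characterizations are new.

We borrow several techniques. Chebyshev polynomials bound the inverses of banded matrices in [15], exponential weights come from [16], and the stability of Lyapunov inequalities under sums and inversion is studied in [17]. Rapid switching combined with a fixed-point theorem is standard in control theory [18]. Topological criteria for consistent testing go back to [19].

### B. Our Contributions

- Theorem 1 gives the sharp bound on spurious edges in a delay embedding. It does not depend on the depth, the dimension or the memory.
- Theorem 2, our main result, identifies for each process the graphs that no valid procedure can exclude. One explicit confidence set, valid at every sample size without mixing conditions, eventually excludes all the others.
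- Theorem 3 characterizes the consistently estimable graph properties, for every prior family of graphs.
- Theorem 4 finds the order of the required depth under the LRD model of [1].

### C. Notation

We write $V=\{1,\dots,p\}$ and $\iota=\sqrt{-1}$. The coordinate vectors are $u_1,\dots,u_p$. The superscript $H$ is the conjugate transpose, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\succ$ is the positive definite order. Frequencies lie in $\mathbb T=\mathbb R/\mathbb Z$, and $\|h\|_2^2=\int\|h(f)\|_F^2\,df$.

For a graph $G$, $A_G$ is the adjacency matrix and $\ell_G(i,j)$ is the distance between nodes. The Chebyshev polynomials satisfy $T_\ell(\cosh\eta)=\cosh \ell\eta$. "VAR" means a stable vector autoregression of finite order. In asymptotic statements $p$ is fixed.

### D. Outline

Sec. II describes the models and Sec. III the embedding. Sec. IV constructs the confidence set. Theorems 1–4 are stated in Sec. V and illustrated in Sec. VI. The remaining proofs are in three appendices.

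## II. Graphical Models

### A. Multivariate Time Series Graphical Models

Throughout, $x(t)\in\mathbb R^p$ is zero-mean, stationary and Gaussian, with
$$R(k)=E\{x(t+k)x(t)^\top\}=\int S(f)e^{\iota2\pi fk}\,df .$$
The PSD $S$ is integrable, $S(-f)=\overline{S(f)}$, and $S(f)\succ0$ almost everywhere (a.e.). The CIG $G(S)$ omits $\{i,j\}$ iff $[S^{-1}(f)]_{ij}=0$ a.e. The law of $x(1),\dots,x(n)$ is $P_S^n$.

The *coherence* of $i$ and $j$ is $c_{ij}=|S_{ij}|/\sqrt{S_{ii}S_{jj}}$. Their *partial coherence* is the same expression with $S^{-1}$ in place of $S$. The *peak* of either is its essential supremum over $f$.

By the matrix Fejér–Riesz theorem, $S$ is the PSD of a VAR whenever $S^{-1}$ is an everywhere positive definite trigonometric polynomial. We also use the Fejér means
$$S^{[m]}(f)=\sum_{|k|<m}(1-|k|/m)R(k)e^{-\iota2\pi fk}.$$
They are averages of $S$ against probability kernels, and they converge to $S$ a.e. and in $L^1$.

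### B. Time Series Model

For $0<r\le1$, let $\mathcal C_r$ be the set of Hermitian matrices $\Sigma\succ0$ such that
$$(1+r)\Sigma-(1-r)J\Sigma J\succ0 \tag{1}$$
for every diagonal $J$ with entries $\pm1$. If $J$ splits $V$ into $A$ and $B$, the left side is
$$2\begin{bmatrix}r\Sigma_{AA}&\Sigma_{AB}\\ \Sigma_{BA}&r\Sigma_{BB}\end{bmatrix}.$$
So (1) says that all canonical correlations between complementary groups are below $r$.

The set $\mathcal C_r$ is an open convex cone. It is preserved by complex conjugation and by $\Sigma\mapsto D\Sigma D^H$ for invertible diagonal $D$. It is also preserved by inversion, because inversion reverses the positive definite order. It contains every positive definite matrix with condition number below $(1+r)/(1-r)$. We assume:

**(A1)** $S(f)\in\mathcal C_r$ for a.e. $f$.

For $r=1$ this is no restriction, and for no $r$ does it restrict memory. The ARFIMA models of [1] have $S=DS_uD^H$, with $D(f)$ diagonal and $S_u$ an ARMA spectrum. They satisfy (A1) with an $r<1$ that depends only on $S_u$.

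Only Theorem 4 uses the following condition, which is the dependence model of [1] with a lower spectral bound.

**(A2)** $x(t)=\sum_{k\ge0}A_ke(t-k)$ with $e(t)$ i.i.d. $N(0,I_p)$, every row of $A_k$ has Euclidean norm at most $c_a\max(1,k)^{-\gamma}$, and $S(f)\succeq\beta I$ a.e., where $\beta>0$.

### C. Mixtures of Graphical Models

Let $\mathcal L(G)$ be the real vector space of Hermitian matrices that vanish at the non-edges of $G$. Let $\mathcal V(G)$ be the space of Hermitian matrices that are block diagonal over the connected components of $G$. Define
$$\mathcal M_r(G)=\{\Sigma\in\mathcal C_r:\Sigma^{-1}\in\mathcal L(G)\},\qquad \mathcal H_r(G)=\operatorname{conv}\mathcal M_r(G).$$
Both are cones in $\mathcal V(G)$. The closure $\overline{\mathcal H}_r(G)$ is preserved by $\Sigma\mapsto D\Sigma D^H$ for every diagonal $D$, invertible or not.

The graphs *compatible* with $S$ are
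$$\mathfrak G_r(S)=\{G:\ S(f)\in\overline{\mathcal H}_r(G)\text{ for a.e. }f\}.$$
Under (A1) this set contains $G(S)$.

## III. Time-Delay Embedding

Following [1], let $z_i(t)=[x_i(t),\dots,x_i(t-d)]^\top$ and stack these vectors into $y(t)$. Let $\Sigma_y$ be its covariance, and let $\Omega_y=\Sigma_y^{-1}$ have blocks $\Omega_y^{(ij)}$. The largest canonical correlation of $z_i$ and $z_j$ given the other nodes is
$$\rho_d(i,j)=\big\|(\Omega_y^{(ii)})^{-1/2}\,\Omega_y^{(ij)}\,(\Omega_y^{(jj)})^{-1/2}\big\| .$$

*Remark 1.* A missing edge need not give a zero block, even as $d\to\infty$, contrary to [1, Remark 2]. Let $x_3,e_1,e_2$ be independent unit white noises and put $x_i(t)=x_3(t-1)+e_i(t)$ for $i=1,2$. Then $\{1,2\}$ is not an edge. But $x_1(t-d)$ and $x_2(t-d)$ have correlation $\frac12$ and are jointly independent of the rest of $y(t)$. Hence $\rho_d(1,2)\ge\frac12$ for every $d$. □

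Zeros are thus lost under embedding. The following inequality survives it.

*Lemma 1.* Let $\ell\ge1$ be an integer, $i\in V$, and $\cosh\eta=1/r$. Put $\phi_k=\min\{\ell_G(i,k),\ell\}$ and $W=\operatorname{diag}(e^{2\eta\phi_k})$. Then $W\Sigma+\Sigma W\succ0$ for every $\Sigma\in\mathcal H_r(G)$. •

*Proof.* By convexity we may take $\Sigma\in\mathcal M_r(G)$. Then $K=\Sigma^{-1}\in\mathcal C_r$. Write $K=K_0+K_1$, where $K_s$ keeps the entries with $|\phi_k-\phi_l|=s$; no other entry is nonzero. With $J=\operatorname{diag}((-1)^{\phi_k})$ we have $JKJ=K_0-K_1$, so (1) gives $rK_0+K_1\succ0$. Therefore
$$W^{-1/2}(WK+KW)W^{-1/2}=2(K_0+K_1\cosh\eta)\succ0 .$$
Multiplying $WK+KW$ on both sides by $\Sigma$ proves the claim. ■

## IV. A Confidence Set for the Graph

For $0\le k<n$ let $\hat R(k)=n^{-1}\sum_{t=1}^{n-k}x(t+k)x(t)^\top$ and $\hat R(-k)=\hat R(k)^\top$. For $0<\alpha<1$ put
$$\hat\sigma^2=\frac1n\sum_{|k|<n}\|\hat R(k)\|_F^2,\qquad \epsilon_n=80\,p\,\alpha^{-5/2}\hat\sigma .$$
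The statistic $\hat\sigma$ adapts to the unknown memory.

*Lemma 2.* For every $S$ and $n$, with probability at least $1-\alpha$,
$$\|\hat R(k)-R(k)\|_F\le(k+1)^2\epsilon_n\quad\text{for all }0\le k<n. \tag{2}$$
Moreover, $\hat\sigma\to0$ in probability as $n\to\infty$. •

Let $\hat S^{[m]}$ be the Fejér mean with $\hat R$ in place of $R$. It uses the lags of an embedding of depth $m-1$. Define
$$\hat{\mathfrak G}_n=\Big\{G:\ \operatorname{dist}_F\big(\hat S^{[m]}(f),\overline{\mathcal H}_r(G)\big)\le2m^3\epsilon_n\ \text{ for all }f\text{ and all }1\le m\le n\Big\}.$$
All depths are used at once, so none has to be selected.

A random set of graphs computed from $n$ observations is *honest* if it contains $G(S)$ with probability at least $1-\alpha$ for every $S$ satisfying (A1).

## V. Theoretical Analysis

Define
$$\theta_\ell=\frac1{T_\ell(1/r)},\qquad\theta_\infty=0 .$$
In particular $\theta_1=r$ and $\theta_2=r^2/(2-r^2)$.

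**Theorem 1 (Spurious Edges).**

(i) Under (A1), for all $d\ge0$ and $i\ne j$,
$$\rho_d(i,j)\le\theta_\ell,\qquad \ell=\ell_{G(S)}(i,j).$$
This remains true if coordinates of $y$ are deleted before its covariance is inverted.

(ii) For every finite $\ell$ and every $\rho<\theta_\ell$, there is a VAR satisfying (A1) whose graph is a path of length $\ell$ and whose end nodes have $\rho_d\ge\rho$ for all $d$.

(iii) If $S^{-1}$ is integrable, then $\liminf_{d\to\infty}\rho_d(i,j)$ is at least the peak partial coherence of $i$ and $j$. •

Thus the rule $\rho_d(i,j)>\theta_2$ never produces a false edge. Under (iii) it eventually finds every edge with peak partial coherence above $\theta_2$. The next theorem and its corollary show that no other method has a smaller guaranteed threshold.

**Theorem 2 (Graphs That Can Be Ruled Out).** Let $S$ satisfy (A1).

(i) Let $G\in\mathfrak G_r(S)$ and $n\ge1$. Then $P_S^n$ is a total variation limit of laws $P_{S'}^n$, where each $S'$ is a VAR satisfying (A1) with $G(S')=G$. If also $S(f)\in\mathcal H_r(G)$ on a set of positive measure, one such VAR has $P_{S'}^n=P_S^n$ exactly. In either case, every honest confidence set contains $G$ with $P_S^n$-probability at least $1-\alpha$.

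(ii) For every $n$, $\hat{\mathfrak G}_n\supseteq\mathfrak G_r(S)$ with probability at least $1-\alpha$. In particular, $\hat{\mathfrak G}_n$ is honest. Also $\hat{\mathfrak G}_n\subseteq\mathfrak G_r(S)$ with probability tending to one. •

*Remark 2.* Consider any null hypothesis consisting of (A1) and a family of graphs. If the family meets $\mathfrak G_r(S)$, every level-$\alpha$ test has power at most $\alpha$ at $S$, for every $n$. Otherwise, rejecting when the family misses $\hat{\mathfrak G}_n$ has level $\alpha$ and power tending to one. There is no intermediate case. □

**Corollary 1.**

(i) Let $G$ be connected. For every $S$ and $n$, some VAR with graph exactly $G$ has the law $P_S^n$ on $n$ consecutive observations.

(ii) If $G\in\mathfrak G_r(S)$, then the peak coherence and peak partial coherence of each pair $i,j$ are at most $\theta_{\ell_G(i,j)}$.

(iii) Conversely, $G\in\mathfrak G_r(S)$ if, with $0/0=0$,
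$$\sum_{j\ne i}\frac{c_{ij}(f)}{\theta_{\ell_G(i,j)}}\le1\quad\text{for every }i\text{ and a.e. }f.\qquad\bullet$$

*Remark 3.* If $\{i,j\}$ is the only dependent pair, (ii) and (iii) coincide. That edge can be certified iff its peak coherence exceeds $r^2/(2-r^2)$. More generally, the statement "$i$ and $j$ are at distance less than $\ell$" can be certified iff the peak coherence exceeds $\theta_\ell$. □

One might give up error control and ask only for consistency at each fixed process. Put $\|S\|_{\mathcal A}=\sum_k\|R(k)\|_F$. Let $\mathcal A$ be the set of everywhere positive definite PSDs for which this norm is finite, and let $\mathcal A(G)$ be its members with graph $G$. All these series are SRD.

**Theorem 3 (Consistent Graph Recovery).**

(i) Let $G\subseteq G'$ have the same connected components, and let $\mathcal B\subseteq\mathcal A$ be open. Suppose that events $E_n$ satisfy $P_S^n(E_n)\to1$ for every VAR $S\in\mathcal B$ with graph $G'$. Then $\limsup_nP_S^n(E_n)=1$ for all $S$ in a dense $G_\delta$ subset of $\mathcal A(G)\cap\mathcal B$.

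(ii) Let $\Lambda$ be a function on a family $\mathfrak F$ of graphs on $V$, and let $\epsilon>0$. The following are equivalent.

- (a) Some estimator equals $\Lambda(G(S))$ with probability tending to one, for every $S$ with $G(S)\in\mathfrak F$.
- (b) Some estimator does so for every such $S\in\mathcal A$ with $\|S-I\|_{\mathcal A}<\epsilon$.
- (c) $\Lambda(G)=\Lambda(G')$ whenever $G\subseteq G'$ belong to $\mathfrak F$ and have the same connected components. •

*Remark 4.* If $\mathfrak F$ contains all graphs, (c) says that $\Lambda$ depends only on the connected components. Hence, for $p\ge3$, no data-driven choice of depth, penalty or threshold recovers the CIG of every SRD series. Indeed, take any estimator that is consistent for VARs and any connected $G$. By (i), for a generic member of $\mathcal A(G)$ it returns the *complete* graph with probability tending to one along a subsequence.

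Prior knowledge can help. A graph known to be a forest is recoverable under arbitrary memory. A graph known only to have degree at most two is not, since a path lies inside a cycle. □

We finally return to the model of [1]. Let $Q(k)=\int S^{-1}(f)e^{\iota2\pi fk}df$, and call $\max_k|Q_{ij}(k)|$ the *strength* of the edge $\{i,j\}$. The *central entries* of $\Omega_y^{(ij)}$ are those whose two delays both lie in $[d/4,3d/4]$.

**Theorem 4 (Embedding Depth).** Let $\frac12<\gamma<1$ and $0<\nu\le1$. Consider the series that satisfy (A2) and whose edges all have strength at least $\nu$.

(i) There is $C=C(p,c_a,\beta,\gamma)$ such that, for $d\ge C\nu^{-1/(2\gamma-1)}$, the pair $\{i,j\}$ is an edge iff some central entry of $\Omega_y^{(ij)}$ exceeds $\nu/2$ in magnitude.

(ii) Let $p\ge4$, $c_a\ge2$ and $\beta\le\frac19$. If $1\le d\le(128\nu)^{-1/(2\gamma-1)}$, two such series with different graphs have the same $\Sigma_y$. •

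*Remark 5.* Theorem 4 concerns population covariances; we do not claim a matching upper bound on the sample size. Its constant needs prior knowledge of $c_a$. This is unavoidable, because the VARs of Theorem 2 satisfy (A2) for every $\gamma$, with suitable constants. The generic series of Theorem 3 need not satisfy (A2). □

## VI. Examples

If the condition number of $S(f)$ is below $\kappa$, then (A1) holds with $r=(\kappa-1)/(\kappa+1)$. This gives the following thresholds.

| $\kappa$ | $r$ | $\theta_2$ | $\theta_3$ |
|---|---|---|---|
| 2 | 0.333 | 0.059 | 0.010 |
| 10 | 0.818 | 0.503 | 0.275 |
| 100 | 0.980 | 0.925 | 0.843 |

The examples proving Theorem 1(ii) obey the same condition number bound, so these values are sharp under eigenvalue assumptions too.

For instance, take $r=9/11$ and three white series whose only dependence is a correlation of $0.5$ between the first two. No sample size allows the path $1-3-2$ to be excluded. If the correlation is $0.51$, every graph without the edge $\{1,2\}$ is eventually excluded.

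## VII. Conclusion

Without a known decay rate, valid inference about a CIG is governed by the convex hulls $\mathcal H_r(G)$. Observed dependence bounds graph distance through the sharp constants $1/T_\ell(1/r)$. Consistent recovery without structural knowledge stops at the connected components. Under the LRD model of [1], thresholding the center of the embedded precision matrix identifies the graph at the optimal order of depth. We have not addressed efficient computation of $\hat{\mathfrak G}_n$ or the best dependence on $p$.

## Appendix A: Proof of Lemma 2

Let $X$ stack the $n$ observations and have covariance $\Gamma_n$. Put
$$\sigma^2=\frac{\|\Gamma_n\|_F^2}{n^2}=\frac1n\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)\|R(k)\|_F^2 .$$
By the Riemann–Lebesgue lemma, $\sigma\to0$.

An entry of $\hat R(k)$ equals $X^\top AX/n$ for a symmetric $A$ with $\|A\|\le1$. Its variance is $2\operatorname{tr}(A\Gamma_nA\Gamma_n)/n^2\le2\sigma^2$. Since $R_{ij}(k)^2\le\max_lR_{ll}(0)^2\le n\sigma^2$, its squared bias is at most $k\sigma^2$. Also $\sum_{k\ge0}(k+2)/(k+1)^4<3$. By Markov's inequality, with probability at least $1-\alpha/2$,
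$$\|\hat R(k)-R(k)\|_F\le(k+1)^2p\,\sigma\sqrt{6/\alpha}\quad\text{for all }0\le k<n. \tag{3}$$
The variance bound also gives $E\hat\sigma^2\le(1+4p^2)\sigma^2\to0$.

It remains to bound $\sigma$ by $\hat\sigma$. The periodogram $\hat I(f)=\sum_{|k|<n}\hat R(k)e^{-\iota2\pi fk}$ is positive semidefinite, has mean $S^{[n]}(f)$, and satisfies $\|\hat I\|_2^2=n\hat\sigma^2$. Hence $Z=\int\operatorname{tr}(\hat IS^{[n]})\,df$ is a nonnegative quadratic form in $X$, with
$$EZ=\|S^{[n]}\|_2^2,\qquad Z\le\sqrt n\,\hat\sigma\,\|S^{[n]}\|_2 .$$
Diagonalizing $Z$ gives $Ee^{-tZ}\le(1+2tEZ)^{-1/2}$. Taking $t=1/(2\delta EZ)$ yields $P(Z\le\delta EZ)\le\sqrt{e\delta}$.

Let $n'=\lceil n/2\rceil$. Then $(1-|k|/n)^2\ge\frac12(1-|k|/n')_+$. Also $\|\Gamma_n\|_F\le\|\Gamma_{2n'}\|_F\le2\|\Gamma_{n'}\|_F$, because $\Gamma_{2n'}$ is positive semidefinite with two diagonal blocks $\Gamma_{n'}$. Consequently
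$$\|S^{[n]}\|_2^2\ge\frac{\|\Gamma_{n'}\|_F^2}{2n'}\ge\frac{n\sigma^2}8 .$$
With $\delta=\alpha^2/(4e)$ we obtain $\sigma\le\sqrt8\,\hat\sigma/\delta\le31\hat\sigma/\alpha^2$, with probability at least $1-\alpha/2$. Together with (3) and $31\sqrt6<80$, this proves (2). ■

## Appendix B: Proofs of Theorems 1–3 and Corollary 1

We need two constructions. The first attains the Chebyshev bound.

*Lemma 3.* For $0<s<1$ there is a real precision matrix $K_s$ whose graph is the path $0,\dots,\ell$, whose eigenvalues lie in $[1-s,1+s]$, and for which the end nodes have correlation $1/T_\ell(1/s)$. Moreover, for any $G$, any $i\ne j$ and any complex $c$ with $|c|\le\theta_{\ell_G(i,j)}$,
$$u_iu_i^\top+u_ju_j^\top+c\,u_iu_j^\top+\bar c\,u_ju_i^\top\in\overline{\mathcal H}_r(G).\qquad\bullet \tag{4}$$

*Proof.* Let $P$ be the transition matrix of simple random walk on the path, and let $D$ be the diagonal matrix of degrees. Then $K_s=D^{1/2}(I-sP)D^{-1/2}$ is symmetric, with eigenvalues in $[1-s,1+s]$.

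Put $g_k=T_k(1/s)$. By the Chebyshev recursion, $(I-sP)g$ vanishes except in its last coordinate. So $D^{1/2}g$ is proportional to the last column of $K_s^{-1}$. The end nodes have degree one and, by symmetry, equal variances. Their correlation is therefore $g_0/g_\ell$.

For (4), take $s<r$, place $K_s$ on a shortest path from $i$ to $j$, and use the identity elsewhere. The inverse lies in $\mathcal M_r(G)$. A diagonal congruence removes all other nodes, normalizes the two variances and gives the correlation any phase. Let $s\uparrow r$ and use convexity. If there is no path, then $c=0$ and (4) is a diagonal congruence of $I$. ■

The second construction writes every matrix of $\mathcal V(G)$ near the model as an average of nearby members of the model.

*Lemma 4.* Let $\mathcal K\subset\mathcal M_r(G)$ be compact and closed under conjugation. There is an integer $q$ such that, for all small $\epsilon>0$, there are $\delta>0$ and a smooth function $\Xi_\epsilon(\Sigma,\Sigma',w)$ of $\Sigma\in\mathcal K$, $\Sigma'\in\mathcal V(G)$ and $w\in\mathbb T^q$ with these properties:

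- (a) $\int\Xi_\epsilon(\Sigma,\Sigma',w)\,dw=\Sigma'$.
- (b) $\Xi_\epsilon(\Sigma,\Sigma',w)\in\mathcal M_r(G)$ whenever $\|\Sigma'-\Sigma\|\le\delta$.
- (c) Replacing $(\Sigma,\Sigma',w)$ by $(\bar\Sigma,\bar\Sigma',-w)$ conjugates $\Xi_\epsilon$.
- (d) $\Xi_\epsilon(\Sigma,\Sigma,w)$ is a polynomial in $\epsilon$, the entries of $\Sigma$ and the $e^{\pm\iota2\pi w_a}$. It equals $\Sigma$ at $\epsilon=0$.

In particular, $\mathcal H_r(G)$ is open in $\mathcal V(G)$. •

*Proof.* For small real $t$, the Sherman–Morrison formula gives
$$(\Sigma+t\,\Sigma vv^H\Sigma)^{-1}=\Sigma^{-1}-\frac{t}{1+t\,v^H\Sigma v}\,vv^H. \tag{5}$$
So the move $\Sigma\mapsto\Sigma+t\Sigma vv^H\Sigma$ is affine in $t$, and it stays in $\mathcal M_r(G)$ if $vv^H\in\mathcal L(G)$.

Apply such moves successively. Use one for each edge $\{k,l\}$, with $v=u_k+e^{\iota2\pi w'}u_l$, and one for each node $k$, with $v=u_k$. In each move take $t=\epsilon\cos2\pi w''$. Every $w'$ and $w''$ is a new coordinate of $w$. Call the result $\Psi(w)$.

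For small $\epsilon$, uniformly over $\mathcal K$, it lies in $\mathcal M_r(G)$. Integrating out the moves in reverse order gives $\int\Psi\,dw=\Sigma$.

The values of $\Psi$ span $\mathcal V(G)$. Indeed, by (5) the moves add to $\Sigma^{-1}$ arbitrary small real multiples of the matrices $vv^H$, with arbitrary phases. The values of $\Psi^{-1}$ therefore cover a neighborhood of $\Sigma^{-1}$ in $\mathcal L(G)$. If $M\in\mathcal V(G)$ is orthogonal to every $\Psi(w)$, the rational function $K\mapsto\operatorname{tr}(MK^{-1})$ vanishes identically on $\mathcal L(G)$. Then $M$ is orthogonal to $\overline{\mathcal H}_r(G)$. This set contains each $u_ku_k^\top$ and each matrix (4), so $M=0$.

It follows that $\mathcal T(Y)=\int\operatorname{tr}(Y\Psi)\Psi\,dw$ is an invertible operator on $\mathcal V(G)$, depending smoothly on $\Sigma$. Set
$$\Xi_\epsilon=\big[1+\operatorname{tr}\big(\Psi\,\mathcal T^{-1}(\Sigma'-\Sigma)\big)\big]\Psi .$$
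Properties (a), (c) and (d) follow from the construction. The scalar factor is positive when $\Sigma'$ is close to $\Sigma$, which gives (b).

By (a) and (b), every point of $\mathcal M_r(G)$ is interior to $\mathcal H_r(G)$. Hence so is every convex combination of such points. ■

*Proof of Theorem 1.* (i) If $\ell=\infty$, the block vanishes. Otherwise take $W$ from Lemma 1 with $G=G(S)$, and put $\mathbf W=W\otimes I_{d+1}$. The matrix $\mathbf W\Sigma_y+\Sigma_y\mathbf W$ is the embedded covariance of the PSD $WS+SW\succ0$, so it is positive definite. Since $\mathbf W$ is diagonal, this inequality passes to principal submatrices.

Multiplying on both sides by the inverse covariance gives $\mathbf W\Omega_y+\Omega_y\mathbf W\succ0$. Restricting to nodes $i,j$ and rescaling,
$$\begin{bmatrix}\Omega_y^{(ii)}&\cosh(\ell\eta)\,\Omega_y^{(ij)}\\ \cosh(\ell\eta)\,\Omega_y^{(ji)}&\Omega_y^{(jj)}\end{bmatrix}\succ0 .$$
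Since $\cosh\ell\eta=1/\theta_\ell$, the bound follows.

(ii) Let $v(t)$ be i.i.d. with precision $K_s$, where $s<r$. Put $x_k(t)=v_k(t)$ at the end nodes and $x_k(t)=v_k(t-1)$ at the interior nodes. The delays conjugate the PSD by a diagonal unitary matrix. So the graph and the eigenvalues are unchanged, and $S^{-1}$ is a trigonometric polynomial.

The pair $(x_0(t),x_\ell(t))$ is independent of the rest of $y(t)$. Hence $\rho_d\ge1/T_\ell(1/s)$ for all $d$. Take $s$ close to $r$.

(iii) Let $K=S^{-1}$, and let $\xi(t)$ be the output of the filter $K$ applied to $x$. Then $\xi$ has PSD $K$, and $E\{\xi(t)x(s)^\top\}=\delta_{ts}I$. Stack $\xi$ in the same way as $y$. The projection of this stacked vector onto the span of $y$ is $\Omega_yy$, whose covariance is $\Omega_y$.

Suppose the partial coherence is at least $c>0$ on a symmetric set $B$ of positive measure. Filter $\xi_i$ by $1_BK_{ii}^{-1/2}$ and $\xi_j$ by $1_BK_{jj}^{-1/2}K_{ij}/|K_{ij}|$. The two outputs have correlation at least $c$.

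Approximate them in mean square by finite combinations of the $\xi_i(t)$ and of the $\xi_j(t)$, respectively. Project these combinations onto a window of length $d+1$ centered near zero. For large $d$ the projections have correlation at most $\rho_d(i,j)$, and they converge to the combinations themselves. Hence $\liminf\rho_d(i,j)\ge c$. ■

*Proof of Theorem 2.* (i) Assume first that $S(f)\in\mathcal H_r(G)$ on a set of positive measure. Let $\mathbf R(S)=(R(0),\dots,R(n-1))$. It lies in the space of tuples of real matrices that are block diagonal over the components of $G$, with the first matrix symmetric. Call a PSD *simple* if on $(0,\frac12)$ it is a step function with values in $\mathcal M_r(G)$.

*Step 1: $\mathbf R(S)$ is interior to the convex hull of the vectors $\mathbf R(S')$ with $S'$ simple.* This hull is a cone. If the claim fails, some nonzero linear functional is nonnegative on the cone and nonpositive at $\mathbf R(S)$. It has the form
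$$S'\mapsto\int_0^{1/2}\operatorname{tr}\big(M(f)S'(f)\big)\,df,$$
where $M$ is a nonzero trigonometric polynomial with values in $\mathcal V(G)$.

Take $S'$ equal to $\Sigma\in\mathcal M_r(G)$ on a short interval and to $\epsilon I$ elsewhere. Letting $\epsilon\to0$ and shrinking the interval gives $\operatorname{tr}(M(f)\Sigma)\ge0$ for every $f\in(0,\frac12)$. Hence $\operatorname{tr}(MS)\ge0$ a.e.

Since $\mathcal H_r(G)$ is open, this inequality is strict wherever $S(f)\in\mathcal H_r(G)$ and $M(f)\ne0$. That set has positive measure, so the functional is positive at $\mathbf R(S)$. This is a contradiction.

*Step 2: switching in frequency.* Choose a small simplex around $\mathbf R(S)$ inside the hull, and write its vertices as convex combinations. This gives simple PSDs $S_1,\dots,S_b$, a closed ball $\mathcal U$ of radius $\delta>0$ about $\mathbf R(S)$, and continuous probability weights $\lambda_a$ with
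$$\sum_a\lambda_a(v)\mathbf R(S_a)=v\qquad(v\in\mathcal U).$$
Divide $(0,\frac12)$ into $N$ equal cells, and divide each cell in the proportions $\lambda_a(v)$. Let $S_v$ equal $S_a$ on the $a$th part of each cell, and extend it by conjugate symmetry. Then $\mathbf R(S_v)=v+O(1/N)$ uniformly in $v$. Fix $N$ so that this error is below $\delta/2$.

*Step 3: passing to VARs.* The functions $K_v=S_v^{-1}$ take values in one finite subset of the convex set $\mathcal C_r\cap\mathcal L(G)$. Their Fejér means $K_v^{[L]}$ therefore take values in one compact subset of it.

The map $v\mapsto K_v$ is continuous into $L^1$, so its range is compact. Hence $K_v^{[L]}\to K_v$ in $L^1$ uniformly in $v$. Put
$$\tilde S_v(f)=\big(K_v^{[L]}(f)+t\cos(2\pi Lf)A_G\big)^{-1}.$$
For large $L$ and small $t>0$, each $\tilde S_v$ is a VAR satisfying (A1), and $\|\mathbf R(\tilde S_v)-v\|\le\delta$. Its graph is exactly $G$, because every edge has a nonzero coefficient at lag $L$ in $\tilde S_v^{-1}$.

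*Step 4: exact matching.* The map $v\mapsto\mathbf R(S)+v-\mathbf R(\tilde S_v)$ sends $\mathcal U$ continuously into itself. By Brouwer's theorem it has a fixed point. There $\mathbf R(\tilde S_v)=\mathbf R(S)$, so the two Gaussian laws agree.

In general, $S+\epsilon I$ takes values in the open cone $\mathcal H_r(G)$ a.e., so the argument applies to it. As $\epsilon\to0$, $P^n_{S+\epsilon I}\to P_S^n$ in total variation. An honest set contains $G$ with probability at least $1-\alpha$ under each imitating VAR, and hence under $P_S^n$.

(ii) On the event (2), $\|\hat S^{[m]}(f)-S^{[m]}(f)\|_F\le2m^3\epsilon_n$ for all $f$ and $m\le n$. If $G\in\mathfrak G_r(S)$, the average $S^{[m]}(f)$ lies in $\overline{\mathcal H}_r(G)$. Thus $G\in\hat{\mathfrak G}_n$.

If $G\notin\mathfrak G_r(S)$, a.e. convergence of Fejér means gives fixed $m$ and $f$ for which $S^{[m]}(f)$ is at positive distance from $\overline{\mathcal H}_r(G)$. By Lemma 2, $\hat S^{[m]}(f)\to S^{[m]}(f)$ and $\epsilon_n\to0$ in probability. So $G$ is excluded with probability tending to one. There are finitely many graphs. ■

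*Proof of Corollary 1.* (i) Let $L_G$ be the Laplacian of $G$. As $\epsilon\to0$, the matrices $\epsilon(L_G+\epsilon I)^{-1}\in\mathcal M_1(G)$ converge to $\mathbf 1\mathbf 1^\top/p$. By diagonal congruence, $\overline{\mathcal H}_1(G)$ contains every $vv^H$, and so every positive semidefinite matrix. An open convex set is the interior of its closure. Thus $\mathcal H_1(G)$ is the whole positive definite cone, and Theorem 2(i) applies.

(ii) For infinite distance, $S$ and $S^{-1}$ are block diagonal. For finite distance, Lemma 1 gives $WS+SW\succeq0$ a.e., and hence the same inequality for $S^{-1}$. Take the principal minors on $\{i,j\}$.

(iii) Normalize $S(f)$ to have unit diagonal. For each pair with $c_{ij}>0$, subtract $c_{ij}/\theta_{\ell_G(i,j)}$ times the matrix (4), choosing $c$ to have modulus $\theta_{\ell_G(i,j)}$ and the phase of $S_{ij}(f)$. By hypothesis the remainder is a nonnegative diagonal matrix. Every term lies in $\overline{\mathcal H}_r(G)$. ■

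*Proof of Theorem 3.* (i) Vanishing of the cofactors of $S$ at the non-edges of $G$ is a closed condition for the complete norm $\|\cdot\|_{\mathcal A}$. The set $\mathcal A(G)\cap\mathcal B$ is relatively open in this closed set, so Baire's theorem applies to it. The sets
$$\mathcal O_k=\{S\in\mathcal A(G)\cap\mathcal B:\ P_S^n(E_n)>1-1/k\text{ for some }n\ge k\}$$
are relatively open, since $P_S^n$ is continuous in total variation. It suffices to prove that each is dense.

By Wiener's lemma, the inverse of any $S\in\mathcal A$ has summable Fourier coefficients. Truncating them shows that VARs are dense in $\mathcal A(G)$. So fix a VAR $S\in\mathcal A(G)\cap\mathcal B$ and a small $\zeta>0$. For small $t>0$,
$$S_t=\big(S^{-1}+t(A_{G'}-A_G)\big)^{-1}$$
is a VAR in $\mathcal B$ with graph $G'$. It takes values in $\mathcal V(G)$, because the components agree.

Apply Lemma 4 with $r=1$ and $\mathcal K=S(\mathbb T)$, and put $F(f,w)=\Xi_\epsilon(S(f),S_t(f),w)$. Consider the sum of the Frobenius norms of the Fourier coefficients of $F-S$ on $\mathbb T^{1+q}$. At $t=0$ it is $O(\epsilon)$, by (d). For fixed $\epsilon$ it is continuous in $t$, by smoothness. Choose $\epsilon$ and then $t>0$ so that this sum is below $\zeta$ and (b) applies. Define
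$$F_N(f)=F(f;Nf,N^2f,\dots,N^qf).$$
By (b) and (c), $F_N$ is a PSD whose graph is contained in $G$. Also $\|F_N-S\|_{\mathcal A}<\zeta$ for *every* $N$. For small $\zeta$ this forces $F_N\in\mathcal A(G)\cap\mathcal B$.

For each nonzero integer vector $(k_1,\dots,k_q)$ we have $|k_1N+\dots+k_qN^q|\to\infty$. By dominated convergence and (a), each autocovariance of $F_N$ converges to that of $S_t$. Choose $n\ge k$ with $P^n_{S_t}(E_n)>1-1/k$, and then choose $N$ large. This gives $F_N\in\mathcal O_k$, proving density.

(ii) Clearly (a) implies (b). Suppose (b) holds and $G\subseteq G'$ violate (c). Apply (i) to the ball in (b), with $E_n$ the event that the estimate equals $\Lambda(G')$. The ball meets $\mathcal A(G)$, since it contains $(I+tA_G)^{-1}$ for small $t>0$. The estimator is then inconsistent at some point of the ball, a contradiction.

Now assume (c). By Lemma 2,
$$Z_n=\max_{0\le k<n}\frac{\|\hat R(k)-R(k)\|_F}{(k+1)^2}$$
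satisfies $Z_n/\hat\sigma=O_P(1)$, and $\hat\sigma\to0$ in probability. Join $i$ and $j$ if $|\hat R_{ij}(k)|>(|k|+1)^2\sqrt{\hat\sigma}$ for some $|k|<n$. With probability tending to one, this joins exactly the pairs with $R_{ij}\not\equiv0$. Since $S$ and $S^{-1}$ have the same block diagonal decompositions, it recovers the components of $G(S)$.

Next let $m=\min\{n,\lceil\hat\sigma^{-1/4}\rceil\}$. Then $m\to\infty$ and $m^3Z_n\to0$ in probability, so $\hat S^{[m]}\to S$ in $L^1$, in probability. The functional
$$s_{ij}(S)=\int\min\{1,|[\operatorname{adj}S(f)]_{ij}|\}\,df$$
is continuous in $L^1$, and it vanishes exactly at the non-edges of $G(S)$.

Among the members of $\mathfrak F$ with the estimated components, choose $\hat G$ to minimize the sum of $s_{ij}(\hat S^{[m]})$ over its non-edges. This sum tends to zero for $G(S)$. It has a positive limit for any graph that omits a true edge. So, with probability tending to one, $\hat G\supseteq G(S)$ and their components agree. By (c), $\Lambda(\hat G)=\Lambda(G(S))$. ■

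## Appendix C: Proof of Theorem 4

(i) Constants $C$ depend only on $p,c_a,\beta,\gamma$. Put
$$\mu=\gamma-\tfrac12,\qquad h(f)=\sum_kA_ke^{-\iota2\pi fk},\qquad g=h^{-1}.$$
Then $S=hh^H$, $K=S^{-1}=g^Hg$ and $\|g\|\le\beta^{-1/2}$. Write $\Delta_vh=h(\cdot+v)-h$. By Parseval's identity,
$$\|\Delta_vh\|_2^2\le C\sum_{k\ge1}k^{-2\gamma}\min(1,k^2v^2)\le C|v|^{2\mu}. \tag{6}$$
Since $\Delta_vg=-g(\cdot+v)(\Delta_vh)g$, the same bound holds for $g$, and for any fixed product of entries of $g$ and $\bar g$.

*Central entries.* We have $Kh=g^H$, so
$$(\Delta_vK)h=\Delta_v(g^H)-K(\cdot+v)\Delta_vh .$$
Average over $v$ against the Fejér kernel of order $L$, which is at most $C\min\{L,1/(Lv^2)\}$. By (6),
$$\|(K^{[L]}-K)h\|_2\le CL^{-\mu}.$$
Thus the variable $\xi(t)$ from the proof of Theorem 1(iii) is within $CL^{-\mu}$, in $L^2$, of a combination of the $x(s)$ with $|s-t|<L$.

The covariance of the stacked $\xi$, minus $\Omega_y$, is the covariance of its residual after projection onto $y$. Take $d\ge8$ and $L=\lfloor d/4\rfloor$. By the Cauchy–Schwarz inequality, the central entry of $\Omega_y^{(ij)}$ at times $s,s'$ differs from $Q_{ij}(s-s')$ by at most $Cd^{-2\mu}$. The differences $s-s'$ cover all lags of magnitude at most $d/4$.

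*Remote lags.* We claim that $|Q_{ij}(k)|\le C|k|^{-2\mu}$ for $k\ne0$. Pointwise,
$$\Delta_vg=-g(\Delta_vh)g+O(\|\Delta_vh\|^2).$$
So an entry of $\Delta_vK$ is a finite sum of terms $\varphi\,\Delta_vh_{ab}$ and conjugates of such terms, plus a remainder of $L^1$ norm at most $C|v|^{2\mu}$. Each $\varphi$ is a product of three entries of $g$ or $\bar g$.

Apply (6) to $\varphi$ with $v=1/(4L)$ and sum over dyadic ranges. Since $0<\mu<\frac12$, its Fourier coefficients satisfy
$$\sum_{|l|\ge L}|\varphi_l|^2\le CL^{-2\mu},\qquad\sum_{|l|\le L}|\varphi_l|\le CL^{1/2-\mu}.$$
Now take $v=1/(2k)$, so that the coefficient of $\Delta_vK$ at lag $k$ is $-2Q(k)$. Consider the convolution giving the coefficient of $\varphi\,\Delta_vh_{ab}$ at lag $\pm k$. The terms with $|l|\le|k|/2$ contribute at most $C|k|^{-\gamma}|k|^{1/2-\mu}=C|k|^{-2\mu}$. The other terms obey the same bound, by Cauchy–Schwarz and (6). This proves the claim.

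Let $d\ge C'\nu^{-1/(2\mu)}$ with $C'$ large. By the claim, every edge attains its strength at a lag of magnitude at most $d/4$. All central entries have error below $\nu/2$. This proves (i).

(ii) It suffices to take $p=4$, since independent white components can be appended. Let $L$ be a power of two with $d<L\le2d$. There are polynomials $P_3,P_4$ of degree $L-1$, with coefficients $\pm1$, such that $|P_3|^2+|P_4|^2=2L$ on the unit circle [20]. With $z=e^{-\iota2\pi f}$, put
$$b_s=\tfrac14(2L)^{-\gamma}z^LP_s(z),\qquad \tau=|b_3|^2+|b_4|^2=\tfrac1{16}(2L)^{1-2\gamma}.$$
Then $\tau$ is constant, and $2\nu\le d^{1-2\gamma}/64\le\tau\le\frac1{16}$.

The first series has $h=I+N$. Rows 1 and 2 of $N$ both equal $(0,0,\frac12+b_3,\frac12+b_4)$, and its other rows vanish. Since $N^2=0$ and $\|N\|<2$, we have $h^{-1}=I-N$ and $S\succeq I/9$. So (A2) holds. The $(1,2)$ entry of $S^{-1}=(I-N)^H(I-N)$ vanishes. Every other off-diagonal entry has a lag-zero coefficient of magnitude at least $\frac12-\tau\ge\nu$.

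The second series is white, with covariance
$$\Sigma=h_0h_0^\top+\tau(u_1+u_2)(u_1+u_2)^\top,$$
where $h_0$ is $h$ with $b_3=b_4=0$. It satisfies (A2) with $A_0=\Sigma^{1/2}$. The $(1,2)$ entry of $\Sigma^{-1}$ is $-\tau/(1+2\tau)$, and its other off-diagonal entries have magnitude $1/(2+4\tau)$. Its graph is complete, with all strengths at least $\nu$.

Finally, $hh^H-\Sigma$ is linear in the $b_s$ and $\bar b_s$, so it involves only lags of magnitude at least $L>d$. The two series therefore have the same $\Sigma_y$. ■
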